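# An Ellipticity Threshold for First-Order Natural Primal-Dual Methods on Non-Divergence Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Natural Primal-Dual Hybrid Gradient (NPDG) method splits an elliptic operator into two first-order operators and a well-conditioned factor. We study whether such a splitting exists for $\mathcal L=-a(x):D^2$ on the $d$-dimensional torus, with a condition number that is uniform over smooth coefficients $I\le a\le KI$. We allow arbitrary first-order operators with bounded coefficients and an arbitrary positive Lipschitz sampling density, all chosen with knowledge of $a$. If $K\le 1+1/(20\sqrt d)$, sampling from the invariant measure gives a condition number bounded in terms of $d$. If $d\ge5$ and $K>\min\{81,\,1+C\sqrt{\log d/d}\}$, no choice gives a uniform bound. In that range the function-space NPDG iteration with constant hyperparameters has no uniform linear rate. The two bounds determine the critical value of $K-1$ up to a factor of order $\sqrt{\log d}$. When the two first-order operators coincide, the critical value has exact order $d^{-1/2}$. The impossibility result rests on a pointwise obstruction, which no choice of weights can remove.

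**Keywords:** Non-divergence elliptic equations; Inf-sup problem; Primal-Dual Hybrid Gradient algorithm; Natural gradient; Invariant measure; Laminates.

## 1. Introduction

Adversarial neural solvers for partial differential equations train a solution network against a test network. Their main attraction is integration by parts, which leaves one derivative on each network. Liu, Osher and Li (2026) turned this structure into a preconditioner. Their NPDG method starts from a splitting
$$\mathcal L=\mathcal M_d^*\,\widetilde{\mathcal L}\,\mathcal M_p, \tag{1}$$
where $\mathcal M_p,\mathcal M_d$ are first-order differential operators. The norms $\|\mathcal M_pu\|$ and $\|\mathcal M_d\varphi\|$ define the natural gradients, and the condition number of $\widetilde{\mathcal L}$ governs the convergence. For $-\nabla\cdot(a\nabla u)$ with $I\le a\le KI$, the choice $\mathcal M_p=\mathcal M_d=\nabla$ gives a condition number at most $K$, however rapidly $a$ oscillates.

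Generators of diffusions and linearizations of fully nonlinear equations instead have the principal part
$$\mathcal Lu=-\sum_{i,j=1}^d a_{ij}(x)\,\partial_i\partial_ju . \tag{2}$$
Liu, Osher and Li leave this case for future work, along with the use of non-uniform sampling. Direct integration by parts differentiates $a$, and the alternative $\mathcal M_p=\mathcal L$ gives up the reduction of order. There is, however, much freedom in (1). The sampling density can be adapted to $a$, and the two operators can carry unrelated matrix weights and lower-order terms. We ask whether some choice always gives a condition number controlled by the dimension and the ellipticity.

We work on the torus, where no boundary terms arise. Let $K_d$ be the supremum of the ratios $K$ for which the answer is yes, uniformly over smooth $a$. Define $K_d^{\rm sym}$ in the same way under the restriction $\mathcal M_p=\mathcal M_d$. We prove that, for $d\ge5$ and an absolute constant $C$,
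$$1+\frac1{20\sqrt d}\le K_d^{\rm sym}\le K_d\le\min\Big\{81,\ 1+C\sqrt{\frac{\log d}{d}}\Big\},\qquad K_d^{\rm sym}\le1+\frac C{\sqrt d}. \tag{3}$$
In particular, every fixed ratio $K>1$ is too large once the dimension is high enough.

The main difficulty is the upper bound on $K_d$, because the weights are chosen after the coefficient. The failure of an inequality for one weight says nothing about the others. We therefore construct a coefficient and two functions $y,\psi$, each of mean slope one. The function $y$ nearly solves the normalized adjoint equation, and
$$|\nabla\psi|\le\eta\,|\nabla y| \tag{4}$$
up to an error that is small in measure, with $\eta$ arbitrarily small. A well-conditioned splitting would bound the weighted energy of $y$ from above and that of $\psi$ from below. This contradicts (4), whatever the weight.

### 1.1 Related references

NPDG builds on the PDHG algorithm (Chambolle and Pock, 2011), its preconditioned version (Jacobs et al., 2019) and weak adversarial networks (Zang et al., 2020). Chen and Liu (2026) study a related inf-sup solver. Finite element methods for (2) often use second-order norms under the Cordes condition (Smears and Süli, 2013). Expressed through $K$ alone, that condition also requires $K-1=O(d^{-1/2})$.

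Avellaneda and Lin (1989) use the invariant density to rewrite (2) in divergence form. We rely on the estimates of Fabes and Stroock (1984) and Escauriaza (2000) for this density. The closest earlier work is that of Escauriaza, Hidalgo-Palencia and Hofmann (2024). They prove Kato square root estimates when the density is an $A_2$ weight, which covers coefficients of sufficiently small BMO norm. Our positive result combines their theorem with an explicit criterion for $A_2$. We prove the criterion by a heat-flow argument in the spirit of Petermichl and Volberg (2002).

Iterated oscillations are an established source of elliptic counterexamples (Astala, Faraco and Székelyhidi, 2008). Le, Sun and Tran (2026) use them to disprove interior $W^{1,1}$ estimates for (2) in dimension three. Our iteration lemma is a standard property of $\mathcal A$-quasiconvex envelopes (Fonseca and Müller, 1999).

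The new ingredients are the following.

- Criterion (4) excludes all first-order splittings at once.
- In dimension $n+1$, a perturbation of $a$ of size $O(n^{-1/2})$ confines most of the invariant mass to thin corrugated layers.
- An amplification of this effect produces (4) with $K-1=O(\sqrt{\log d/d})$.

Section 2 defines splittings and states the main theorem. Section 3 gives the steps of its proof, and Section 4 discusses its scope. The detailed proofs are in the Appendix.

## 2. First-order splittings and the NPDG iteration

### 2.1 Splittings and their condition numbers

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Denote by $\mathcal A_d(K)$ the set of smooth symmetric matrix fields on $\mathbb T^d$ with $I\le a\le KI$. For matrices, $|\cdot|$ is the operator norm and $|\cdot|_F$ is the Frobenius norm.

**Definition 1.** A *first-order splitting* of (2) consists of a positive Lipschitz probability density $\rho$ and two operators
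$$\mathcal M_pu=P\nabla u+P_0u,\qquad \mathcal M_d\varphi=Q\nabla\varphi+Q_0\varphi .$$
They take values in a Euclidean space of any finite dimension and have real, bounded, measurable coefficients. We require constants $0<L_0\le L_1<\infty$ such that, for all smooth $u$,
$$L_0\|\mathcal M_pu\|_{L^2(\rho)}\le\sup_{\|\mathcal M_d\varphi\|_{L^2(\rho)}\le1}\int(\mathcal Lu)\,\varphi\,\rho\le L_1\|\mathcal M_pu\|_{L^2(\rho)} . \tag{5}$$
The *condition number* is the best ratio $L_1/L_0$. We write $\kappa(a)$ for its infimum over all splittings, and $\kappa_{\rm sym}(a)$ for its infimum over those with $\mathcal M_p=\mathcal M_d$.

No quantitative bound is imposed on $\rho,P,P_0,Q,Q_0$. The upper inequality in (5) says that (1) holds with a bounded operator $\widetilde{\mathcal L}$ between the closures of the ranges of $\mathcal M_p$ and $\mathcal M_d$. The lower inequality is the inf-sup condition.

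**Example (sampling from the invariant measure).** There is a smooth $m>0$, unique up to a constant factor, such that $S=ma$ satisfies $\operatorname{div}\operatorname{div}S=0$. Put $J=\operatorname{div}S$ and
$$\sigma_{ij}=S_{ij}+\Delta^{-1}(\partial_jJ_i-\partial_iJ_j). \tag{6}$$
Then $\sigma$ has divergence-free columns and symmetric part $S$, so
$$\mathfrak b(u,\varphi):=\int(\mathcal Lu)\,\varphi\,m=\int\sigma\nabla u\cdot\nabla\varphi . \tag{7}$$
Hence $\rho=m/\int m$ and $\mathcal M_p=\mathcal M_d=\nabla$ form a splitting. Every smooth coefficient thus has a finite condition number, and the question is whether the bound is uniform.

### 2.2 The condition number controls the rate

Let $U=\mathcal M_p(u-u_*)$ and $\Phi=\mathcal M_d\varphi$, where $u_*$ is the solution. When the tangent spaces of the networks are the full function spaces, the NPDG iteration becomes
$$\Phi^{n+1}=\Phi^n+\tau_\varphi(\widetilde{\mathcal L}U^n-\nu\Phi^n),\qquad U^{n+1}=U^n-\tau_u\widetilde{\mathcal L}^*\big((1+\omega)\Phi^{n+1}-\omega\Phi^n\big). \tag{8}$$
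Here $\tau_u,\tau_\varphi>0$ and $\nu,\omega\ge0$ are constants. We say that (8) *converges with factor* $\varrho<1$ if $\|(U^n,\Phi^n)\|\le C\varrho^n\|(U^0,\Phi^0)\|$ for some $C$ and all initial data with $\Phi^0\in\overline{\operatorname{Ran}\widetilde{\mathcal L}}$.

**Proposition 2.** *Assume the upper inequality in (5). If (8) converges with factor $\varrho$, then (5) holds with condition number at most $(1+\varrho)/(1-\varrho)$. Conversely, for a splitting with condition number $\kappa$, suitable hyperparameters give $\|U^{n}\|\le(1-\kappa^{-2})^n\|U^0\|$.*

This is the classical calculation for two-step methods (Polyak, 1964). We recall it in Appendix A.

### 2.3 The main theorem

**Theorem 3 (Ellipticity threshold).** *There is an absolute constant $C$ with the following properties.*

1. *Let $d\ge2$ and $K\le1+1/(20\sqrt d)$. For every $a\in\mathcal A_d(K)$, the splitting in the Example has condition number bounded by a constant depending only on $d$.*
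2. *If $d\ge5$ and $K>\min\{81,\,1+C\sqrt{\log d/d}\}$, then $\sup_{a\in\mathcal A_d(K)}\kappa(a)=\infty$.*
3. *If $d\ge5$ and $K>1+C/\sqrt d$, then $\sup_{a\in\mathcal A_d(K)}\kappa_{\rm sym}(a)=\infty$.*

Together with Proposition 2, this gives the following consequence.

**Corollary 4.** *Let $d,K$ be as in Theorem 3(2), and let $\varrho<1$. There is $a\in\mathcal A_d(K)$ for which (8) does not converge with factor $\varrho$, for any hyperparameters and any $\rho,\mathcal M_p,\mathcal M_d$ of the form in Definition 1 with $\widetilde{\mathcal L}$ bounded.*

## 3. Analysis of the threshold

We write $m(E)=\int_Em$, and similarly for other weights. We use three published results. Their constants depend only on the dimension and $K$, except where stated.

**(F1)** (Fabes and Stroock, 1984.) The periodic extension of $m$ is an $A_\infty$ weight. In particular it is doubling, and $m(E)/m(B)\ge c(|E|/|B|)^{C}$ for every measurable subset $E$ of a cube $B$.

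**(F2)** (Escauriaza, 2000, periodized.) Write the heat kernel of $\mathcal L$ on the torus as $h_t(x',x)\,m(x)\,dx$. For $t\le1$, we have $h_t(x',x)\le C/m(B(x,\sqrt t))$. If also $|x-x'|\le\sqrt t$, then $h_t(x',x)\ge c/m(B(x,\sqrt t))$.

**(F3)** (Escauriaza, Hidalgo-Palencia and Hofmann, 2024.) Let $\mathcal L^\dagger$ be the adjoint of $\mathcal L$ in $L^2(\mathbb R^d,m)$. If $m\in A_2$, then $\|\sqrt{\mathcal L}f\|$ and $\|\sqrt{\mathcal L^\dagger}f\|$ are comparable to $\|\nabla f\|$ in this space. The constants also depend on $[m]_{A_2}$.

### 3.1 A splitting below the threshold

**Proposition 5.** *If $a\in\mathcal A_d(K)$ and $|a-I|_F\le1/20$ everywhere, then $[m]_{A_2}\le C_d$.*

The proof is in Appendix B. The hypothesis holds when $K\le1+1/(20\sqrt d)$. For $u,\varphi\in C_c^\infty(\mathbb R^d)$, (F3) then gives
$$\Big|\int(\mathcal Lu)\varphi\, m\Big|=\big|\langle\sqrt{\mathcal L}u,\sqrt{\mathcal L^\dagger}\varphi\rangle_{L^2(m)}\big|\le C_d\|\nabla u\|_{L^2(m)}\|\nabla\varphi\|_{L^2(m)}.$$
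To pass to periodic functions, multiply them by a cutoff $\chi(x/R)$, divide by $R^d$ and let $R\to\infty$. Also, $\mathfrak b(u,u)\ge\|\nabla u\|^2_{L^2(m)}$ by (7). This proves Theorem 3(1).

### 3.2 The structure of an arbitrary splitting

Consider a splitting with condition number at most $\kappa$. Replace $\varphi$ by $m\varphi/\rho$, absorb $\sqrt\rho$ into the operators, and rescale them. The operators keep their form, the norms become unweighted, and the bilinear form becomes $\mathfrak b$. We may take $L_0=1$ and $L_1=\kappa$. We call such a splitting *normalized*, and set
$$w=|P|^2,\qquad v=|Q|^2 .$$
In this subsection and Appendix C, the constants in $\lesssim$ and $\simeq$ depend only on $d,K,\kappa$.

**Lemma 6.** *For a normalized splitting, $P_0=0$. Almost everywhere and for all $\xi$,*
$$|P\xi||Q\xi|\le\xi\cdot S\xi,\qquad |P\xi|^2\simeq w|\xi|^2,\qquad|Q\xi|^2\simeq v|\xi|^2,\qquad vw\simeq m^2 . \tag{9}$$
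*If $\varphi\in H^1$ and $F\in L^2$ satisfy $\mathfrak b(u,\varphi)=\int F\cdot\nabla u$ for all $u$, then*
$$\min_{c\in\mathbb R}\|\mathcal M_d(\varphi+c)\|^2\lesssim\int\frac{|F|^2}{w}. \tag{10}$$

Three additional variables, on which the coefficient does not depend, prevent the weights from concentrating.

**Lemma 7.** *Suppose that the coefficient is $a(x)\oplus I_3$ on $\mathbb T^{d-3}\times\mathbb T^3$. For some $\gamma=\gamma(d,K,\kappa)>0$, every normalized splitting satisfies*
$$\int v\int w\lesssim\Big(\int m\Big)^2,\qquad v(E)\lesssim|E|^\gamma\int v\quad\text{for all measurable }E\subset\mathbb T^d. \tag{11}$$

Both lemmas are proved in Appendix C.

### 3.3 An obstruction that does not depend on the weights

A *state* in dimension $D$ is a tuple $\mathbf s=(\sigma,j,q,p)\in\mathbb R^{D\times D}\times(\mathbb R^D)^3$. We always write $S$ for the symmetric part of $\sigma$. The vectors $q$ and $p$ stand for $\nabla y$ and $\nabla\psi$, and $j$ stands for the flux of $y$.

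A *cell* is a bounded measurable field of states on $\mathbb R^D$, periodic with respect to some lattice. Its components $q,p$ must be curl-free, while $j$ and the columns of $\sigma$ must be divergence-free. Brackets $\langle\cdot\rangle$ denote the mean over a period. The simplest cells are *laminates*, which take two values on alternating layers with normal $\mathbf n$. The jumps of $q,p$ must be parallel to $\mathbf n$. The jumps of $j$ and of the columns of $\sigma$ must be orthogonal to $\mathbf n$.

Let $\mathcal U$ be a bounded open convex set of states, and let $\mathcal F$ be continuous on $\overline{\mathcal U}$. For $\bar{\mathbf s}\in\mathcal U$, define
$$\mathcal F^\#(\bar{\mathbf s})=\inf\big\{\langle\mathcal F(\mathbf s)\rangle:\ \mathbf s\text{ is a smooth }\mathbb Z^D\text{-periodic cell with values in }\mathcal U,\ \langle\mathbf s\rangle=\bar{\mathbf s}\big\}.$$
Constant cells show that $\mathcal F^\#\le\mathcal F$.

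**Lemma 8.** *Every cell with values in a compact subset of $\mathcal U$ satisfies $\mathcal F^\#(\langle\mathbf s\rangle)\le\langle\mathcal F^\#(\mathbf s)\rangle$.*

Thus we may repeatedly *split* a state into a cell with that mean. After finitely many rounds, the average final cost bounds $\mathcal F^\#$ at the initial state.

Let $\mathcal K_K$ be the open convex cone of positive definite matrices with $\lambda_{\max}<K\lambda_{\min}$, and put
$$\mathcal F_\eta(\mathbf s)=|j-\sigma^\top q|+(|p|-\eta|q|)_+ .$$
We call $(D,K)$ *degenerate* if, for every $\eta\in(0,1)$, there are a set $\mathcal U$ as above and a coordinate vector $e$ such that
$$S\in\mathcal K_K\ \text{ on }\overline{\mathcal U},\qquad\mathcal F_\eta^\#(I,e_1,e_1,e)=0 .$$

**Proposition 9.** *If $(D,K)$ is degenerate, then $\sup_{a\in\mathcal A_{D+3}(K)}\kappa(a)=\infty$.*

Lemma 8 and Proposition 9 are also proved in Appendix C.

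### 3.4 Construction of the coefficients

For a large ellipticity ratio, laminates suffice.

**Proposition 10.** *The pair $(D,K)$ is degenerate whenever $D\ge2$ and $K>81$.*

For ratios near one we use a high-dimensional effect. Small coherent changes in $n$ diffusion coefficients produce a drift of order one in a collective variable. In the next two lemmas, coordinates are numbered from $0$, and only the components $(\sigma,p)$ of a cell matter.

**Lemma 11.** *There are absolute constants $C_0\ge1$ and $n_0$ with the following property. For $n\ge n_0$, there is a smooth cell on $\mathbb R^{1+n}$ with $\langle\sigma\rangle=I$, $\langle p\rangle=e_0$ and $S=\mu\operatorname{diag}(1,a_1,\dots,a_n)$, where $\mu>0$ and*
$$|a_i-1|\le C_0/\sqrt n,\qquad|p|\le1+2^{-11},\qquad\langle\mu\mathbf 1_{\{p=0\}}\rangle\ge2/3 .$$

Using $T$ disjoint blocks of variables makes the excess slope exponentially small.

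**Lemma 12.** *After increasing $n_0$, the following holds for $n\ge n_0$, $T\ge1$ and $\eta>0$. There is a smooth cell on $\mathbb R^{1+nT}$ with $\langle\sigma\rangle=I$ and $\langle p\rangle=e_0$ such that $\mu:=S_{00}>0$ and*
$$|S-\mu I|\le\frac{2C_0}{\sqrt n}\mu,\qquad|p|\le1+2^{1-T},\qquad\langle\mu\mathbf 1_{\{|p|<\eta\}}\rangle\ge1/3 .$$

We alternate this cell with a shear laminate. The shear increases $|q|$ but creates anisotropy. The cell moves that anisotropy to the set where $p$ is already negligible, and it barely increases $|p|$ elsewhere.

**Proposition 13.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $D$.*

1. *The pair $(D,\,1+C\sqrt{\log D/D})$ is degenerate.*
2. *For every $\eta>0$, there is a smooth $\mathbb Z^D$-periodic cell with $S\in\mathcal K_{1+C/\sqrt D}$, $\langle\sigma\rangle=I$, $\langle p\rangle=e_3$ and $\langle p\cdot Sp\rangle\le\eta^2$.*

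These four statements are proved in Appendix D.

### 3.5 Proof of Theorem 3(2) and 3(3)

Part (2) follows from Propositions 9, 10 and 13(1) with $D=d-3$. We enlarge $C$ so that the bound $81$ covers the finitely many remaining dimensions. The same enlargement reduces part (3) to large $d$.

For part (3), take the cell of Proposition 13(2) with $D=d$. Choose a smooth $m$ with $mI\le S\le KmI$, and put $a=S/m$. Rescale all fields by $x\mapsto\lambda x$, where $\lambda$ is a large integer. Then $p=\nabla\psi$, with $\psi-x_3\to0$ uniformly as $\lambda\to\infty$.

Suppose that $\mathcal M_p=\mathcal M_d$. Taking $u=1$ in (5) shows that both operators annihilate constants. Hence $\int(\mathcal Lu)\rho=0$ for all $u$, so $\rho$ is proportional to $m$. We can therefore normalize with $P=Q$, and (9) gives $|P\xi|^2\le\xi\cdot S\xi$. For $u=\sin2\pi x_3$ and $\varphi=\sin2\pi\psi$, we obtain
$$2\pi^2+o(1)=\mathfrak b(u,\varphi)\le\kappa\,(2\pi^2+o(1))^{1/2}\,2\pi\eta .$$
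Thus $\kappa_{\rm sym}(a)\ge1/(2\eta)$ for large $\lambda$. ∎

## 4. Discussions

For divergence-form equations, first-order preconditioning gives a rate that is insensitive to oscillations of the coefficient. Theorem 3 shows that, for non-divergence equations, this property survives only in a range of ellipticity ratios that shrinks to one as $d\to\infty$. In the range of part (1), the invariant measure is a suitable sampling distribution. In the range of part (2), no sampling density and no first-order metrics suffice. Corollary 4 concerns exact function-space updates, so the obstruction involves neither approximation error nor Monte Carlo error.

The theorem concerns uniform bounds on the torus. It leaves room for bounds that depend on derivatives of $a$, for second-order or nonlocal preconditioners, and for formulations with additional unknowns. We have not determined whether the factor $\sqrt{\log d}$ in (3) is necessary, or whether the constant in part (1) can be independent of $d$. The negative results do not cover $d=2,3,4$.

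## Appendix A. Proof of Proposition 2

Convergence forces $\widetilde{\mathcal L}$ to be injective. By the polar decomposition and the spectral theorem, (8) reduces to a $2\times2$ iteration for each $s$ in the spectrum of $(\widetilde{\mathcal L}^*\widetilde{\mathcal L})^{1/2}$. Its characteristic polynomial is
$$(z-1)(z-1+\tau_\varphi\nu)+\tau_u\tau_\varphi s^2\big((1+\omega)z-\omega\big).$$
Both roots have modulus at most $\varrho$. Evaluating at $z=1$ gives $(1-\varrho)^2\le\tau_u\tau_\varphi s^2\le(1+\varrho)^2$, which proves the first claim.

For the converse, take $\omega=0$, $\nu=\tau_\varphi=1$ and $\tau_u=L_1^{-2}$. Then $U^{n+1}=(I-L_1^{-2}\widetilde{\mathcal L}^*\widetilde{\mathcal L})U^n$. ∎

## Appendix B. Proof of Proposition 5

Let $\delta=1/20$ and $N=m(a-I)$. Evolve $m$ and $N$ by the ordinary heat equation on $\mathbb R^d$, keeping the same letters. At all times,
$$|N|_F\le\delta m,\qquad\Delta m+\operatorname{div}\operatorname{div}N=0 .$$
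Put $\chi=\exp(-\sqrt{1+|x|^2})$, so that $|\nabla\chi|\le\chi$. Define nonnegative functions of time by
$$s^2=\int\frac\chi m,\quad G=\int\frac{\chi|N|_F^2}{m^3},\quad X^2=\int\frac{\chi|\nabla m|^2}{m^3},\quad Y^2=\int\frac{\chi|\nabla N|_F^2}{m^3},\quad Z^2=\int\frac{\chi|\operatorname{div}N|^2}{m^3}.$$
All integrations by parts below are justified, since $m,N$ are smooth and periodic and $m>0$.

Testing the equation with $\chi/m^2$ gives $2X^2\le2XZ+(X+Z)s$. Hence $X\le Z+s$.

Each column $V$ of $N$ satisfies
$$(\operatorname{div}V)^2-\sum_{i,k}\partial_iV_k\,\partial_kV_i=\operatorname{div}\big(V\operatorname{div}V-(V\cdot\nabla)V\big).$$
Multiply by $\chi/m^3$, integrate, and sum over the columns. This gives $Z^2\le Y^2+\delta(Z+Y)(s+3X)$, so $Z\le Y+\delta(s+3X)$. Combining the two bounds,
$$X\le1.2\,Y+1.25\,s. \tag{12}$$

Differentiating in time and integrating by parts, we find
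$$(s^2)'\ge-2X^2-Xs,\qquad-G'\ge2Y^2-12\delta XY-(2\delta Y+3\delta^2X)s .$$
Let $H=s^2-4G$, so that $0.99s^2\le H\le s^2$. By (12),
$$H'\ge2Y^2-11Ys-5s^2\ge-21s^2\ge-22H .$$
Thus $H(0)\le e^{22}H(1)$.

By doubling, the evolved density at time $1$ is at least $c_d(1+|x|)^{-C_d}$ times the initial mass of $B(0,1)$. For the original density, we conclude that
$$\int_{B(0,1)}m\int_{B(0,1)}\frac1m\le C_d .$$
The argument applies to every translate and dilate of $(m,N)$, which gives the $A_2$ bound. ∎

## Appendix C. Proofs for Sections 3.2 and 3.3

### C.1 Proof of Lemma 6

Taking $u=1$ gives $P_0=0$. Consider the wave packets $\phi_\lambda=\lambda^{-1}\chi(x)\cos(\lambda\xi\cdot x)$, where $\chi$ is smooth and supported in a small ball. Use $u=\varphi=\phi_\lambda$ in the upper bound and let $\lambda\to\infty$. Lebesgue differentiation gives
$$\xi\cdot S\xi\le\kappa|P\xi||Q\xi|\quad\text{a.e.} \tag{13}$$
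Since $P,Q$ are bounded, both are uniformly injective. Hence $\mathcal M_p$ and $\mathcal M_d$ have closed ranges on $H^1$. For $\mathcal M_d$, this uses the compact embedding of $H^1$ in $L^2$.

If $\mathfrak b(\cdot,\varphi)=0$, then $\mathfrak b(\varphi,\varphi)=0$ and $\varphi$ is constant. Therefore $\ker\widetilde{\mathcal L}^*=\mathbb RQ_0$. As $\widetilde{\mathcal L}$ is bounded below by $1$,
$$\min_c\|\mathcal M_d(\varphi+c)\|^2\le\|\widetilde{\mathcal L}^*\mathcal M_d\varphi\|^2=\sup_u\frac{\mathfrak b(u,\varphi)^2}{\|P\nabla u\|^2}\le\int F\cdot(P^\top P)^{-1}F . \tag{14}$$

Apply (14) to $\varphi=\phi_\lambda$ and $F=(\sigma^\top+\Omega)\nabla\phi_\lambda$, where $\Omega$ is constant and antisymmetric. Since $\mathcal M_d\phi_\lambda\rightharpoonup0$, the constant $c$ has no effect in the limit. Using countable dense sets of $\xi$ and $\Omega$, we obtain almost everywhere
$$|Q\xi|^2\le\zeta\cdot(P^\top P)^{-1}\zeta\quad\text{for all }\xi,\Omega,\qquad\zeta=(\sigma^\top+\Omega)\xi .$$
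As $\Omega$ varies, $\zeta$ ranges over all vectors with $\zeta\cdot\xi=\xi\cdot S\xi$. Minimizing gives $|P\xi||Q\xi|\le\xi\cdot S\xi$.

Choose top right singular vectors of $P$ and $Q$ with nonnegative inner product, and let $\xi$ bisect them. This gives $|P||Q|\le2Km$. Together with (13), it implies the rest of (9). Then (14) gives (10). ∎

### C.2 Proof of Lemma 7

Write points as $(x,z)$ with $z\in\mathbb T^3$. Let $g_t$ be the heat kernel of the circle, and let $\Gamma_t(z)=g_t(z_1)g_t(z_2)g_t(z_3)$. Fix a large $\Lambda=\Lambda(d,K)$. Let $B$ be a cube of side $r\le r_0:=1/(4\Lambda)$, and let $B'$ be its translate by $R=\Lambda r$ in the direction $\pm z_3$. Note that $m(B')=m(B)$.

*Step 1: a kernel bound.* We claim that, for $(x,z)\in B$ and $(x',z')\in B'$,
$$\mathbf K:=-\int_0^\infty h_t(x',x)\,\big(\partial_i\partial_k\Gamma_t(z-z')\big)_{i,k\le2}\,dt\ \ge\ \frac{c}{m(B)}I_2 . \tag{15}$$
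Here $h_t$ is the kernel of (F2) in the $x$ variables.

The Fourier series of $g_t$ gives an absolute constant $c_0\in(0,1)$ such that, for $|\zeta|\le c_0\min(1,\sqrt t)$,
$$g_t(\zeta)\ge\tfrac12g_t(0),\qquad-g_t''(\zeta)\ge\tfrac12|g_t''(0)|,\qquad g_t'(\zeta)^2\le\tfrac18g_t(0)|g_t''(0)| .$$
So the times $t\ge(r/c_0)^2$ contribute positive semidefinite matrices to $\mathbf K$. By (F2) and doubling, the times $R^2\le t\le2R^2$ contribute at least $c\Lambda^{-C}I_2/m(B)$.

For $t\le(r/c_0)^2$, the derivatives of $\Gamma_t$ in (15) are bounded by $Ct^{-5/2}e^{-R^2/(16t)}$. By (F2) and doubling, these times contribute at most $Ce^{-c\Lambda^2}/m(B)$ in norm. This proves (15) for large $\Lambda$.

*Step 2: a bound on each cube.* For $k=1,2$, let $\varphi_k\in H^1$ solve
$$\mathfrak b(u,\varphi_k)=\int_{B'}w\,\partial_{z_k}u\quad\text{for all }u .$$
The heat kernel of the product operator is $h_t\Gamma_t$. Therefore, on $B$,
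$$(\partial_{z_i}\varphi_k)_{i,k\le2}=\int_{B'}\mathbf K\,w\ \ge\ c\,\frac{w(B')}{m(B)}I_2 .$$

Let $c_1,c_2$ be the minimizing constants in (10). At each point of $B$, choose a unit vector $\xi\in\mathbb R^2$ orthogonal to $(\varphi_1+c_1,\varphi_2+c_2)$. The zeroth-order terms cancel, and
$$\Big|\sum_k\xi_k\mathcal M_d(\varphi_k+c_k)\Big|^2=\Big|Q\sum_k\xi_k\nabla\varphi_k\Big|^2\gtrsim v\,\frac{w(B')^2}{m(B)^2}.$$
By (10), the integral of the left side is $\lesssim w(B')$. Thus $v(B)w(B')\lesssim m(B)^2$.

Exchange $B$ and $B'$ and multiply the two inequalities. Since $v(B')w(B')\gtrsim m(B)^2$ by (9) and Cauchy–Schwarz, we get
$$v(B)w(B)\lesssim m(B)^2 . \tag{16}$$

*Step 3: conclusion.* For $E\subset B$, we have $m(E)^2\lesssim v(E)w(B)$. By (16) and (F1),
$$\frac{v(E)}{v(B)}\gtrsim\Big(\frac{m(E)}{m(B)}\Big)^2\gtrsim\Big(\frac{|E|}{|B|}\Big)^{2C}.$$
The same holds for $w$. Chaining overlapping cubes of side $r_0$ and using (16) gives the first bound in (11). The last display is also the $A_\infty$ condition on cubes of side at most $r_0$. It implies the second bound (Coifman and Fefferman, 1974). ∎

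### C.3 Proof of Lemma 8

A smooth cell can be written as $\mathbf s=\bar{\mathbf s}+\mathcal D\pi$ with $\pi$ smooth and periodic. Here $\mathcal D$ takes gradients of scalar potentials and divergences of antisymmetric potentials. For a cutoff $0\le\chi\le1$ supported in a cube,
$$\bar{\mathbf s}+\mathcal D\big(\lambda^{-1}\chi\,\pi(\lambda\,\cdot)\big)=\bar{\mathbf s}+\chi\,\big(\mathbf s(\lambda\,\cdot)-\bar{\mathbf s}\big)+O(\lambda^{-1}).$$
By convexity, this field takes values in $\mathcal U$ for large $\lambda$. Its average cost tends to $\langle\mathcal F(\mathbf s)\rangle$ as $\lambda\to\infty$ and then $\chi\uparrow1$. Hence $\mathcal F^\#$ is unchanged if we allow arbitrary lattices, or if we require perturbations compactly supported in a given cube. It is bounded. It is also upper semicontinuous, because a cell can be shifted by a small constant.

Let $\mathbf s$ be a smooth cell and let $\delta>0$. At each Lebesgue point $x_0$ of $\mathcal F^\#(\mathbf s)$, choose a compactly supported $\delta$-optimal perturbation of $\mathbf s(x_0)$. Rescale it to a small cube around $x_0$ and add it to $\mathbf s$. If the cube is small enough, the values stay in $\mathcal U$, and the average cost there exceeds the average of $\mathcal F^\#(\mathbf s)$ by at most $3\delta$.

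By Vitali's theorem, finitely many disjoint such cubes cover all but a fraction $\delta$ of a period. Letting $\delta\to0$ proves the lemma for smooth cells. For a general cell, mollify and use upper semicontinuity with the reverse Fatou lemma. ∎

### C.4 Proof of Proposition 9

Suppose that every coefficient in $\mathcal A_{D+3}(K)$ has a splitting with condition number at most $\kappa$. Fix $\eta\in(0,1)$. Take a sequence of smooth cells in $\mathcal U$ with mean $(I,e_1,e_1,e)$ and $\langle\mathcal F_\eta\rangle\to0$. All terms $o(1)$ refer to this sequence, with $\eta$ fixed.

For each cell, choose a smooth $m$ with $mI\le S\le KmI$. Then $m$ is an invariant density for the coefficient $(S/m)\oplus I_3$, and $\bar m:=\langle m\rangle\in[1/K,1]$. Along the sequence, the fields are bounded and $m$ is bounded below.

Rescale each cell by a sufficiently large integer. We may then write
$$q=\nabla y,\qquad p=\nabla\psi,\qquad j=e_1+\operatorname{div}\Omega,\qquad1=m/\bar m+\operatorname{div}\Xi,$$
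where $\Omega$ is antisymmetric. The periodic fields $y-x_1$, $\psi-e\cdot x$, $\Omega$ and $\Xi$ tend to zero uniformly, and $S\rightharpoonup I$.

Take a normalized splitting for each coefficient. Multiplying $\mathcal M_p$ and $\mathcal M_d$ by reciprocal constants, we arrange that $\int v=1$. The costs $\mathcal F_\eta$ are bounded and tend to zero in measure, so Lemma 7 gives
$$\int w\lesssim1,\qquad\int v\,\mathcal F_\eta^2=o(1). \tag{17}$$

*Step 1: localization.* One of the slabs $\{0<z_1<1/2\}$ and $\{1/2<z_1<1\}$ carries at most half of $\int|Q_0|^2$. For $\varphi$ supported in that slab, Cauchy–Schwarz gives
$$\|\mathcal M_d\varphi\|^2\le2\min_c\|\mathcal M_d(\varphi+c)\|^2 . \tag{18}$$
Let $\zeta(z_1)$ be a translate of a fixed nonzero smooth function of mean zero, supported in that slab. Let $\zeta_1$ be its periodic primitive of mean zero.

*Step 2: the energy of $y$ is bounded.* Put $\theta=e^{2\pi iy}$, $\theta_0=e^{2\pi ix_1}$ and $\varphi=\zeta\theta$. Then
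$$\mathfrak b(u,\varphi)=2\pi i\int\zeta\theta\,\sigma^\top q\cdot\nabla_xu+\int m\theta\zeta'\,\partial_{z_1}u .$$
Insert $\sigma^\top q=(\sigma^\top q-j)+\operatorname{div}\Omega+e_1$. Because $\Omega$ is antisymmetric, integration by parts moves its derivative onto $\theta$ alone. The result is a uniformly small vector field paired with $\nabla u$. Replacing $\theta$ by $\theta_0$ in the term with $e_1$ causes an error of the same kind.

That last term then equals
$$4\pi^2\int\zeta\theta_0u=-4\pi^2\int\zeta\theta_0\,\Xi\cdot\nabla_xu-4\pi^2\int\zeta_1\Big(\frac{m\theta_0}{\bar m}-\Xi\cdot\nabla\theta_0\Big)\partial_{z_1}u .$$
Far enough along the sequence, we therefore have $\mathfrak b(u,\varphi)=\int F\cdot\nabla u$ with $|F|\lesssim m+\mathcal F_\eta$.

Apply (10) and (18) to the real and imaginary parts of $\varphi$. Using $1/w\simeq v/m^2$ and (17), we get $\|\mathcal M_d\varphi\|^2\lesssim1$. The coefficients of $\mathcal M_d$ are real, so
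$$|\mathcal M_d\varphi|^2=|\mathcal M_d\zeta|^2+4\pi^2\zeta^2|Q\nabla y|^2 .$$
Consequently,
$$\|\mathcal M_d\zeta\|^2+\int\zeta^2v|q|^2\lesssim1 . \tag{19}$$

*Step 3: the energy of $\psi$ cannot be small.* Let $\ell=\lceil1/\eta\rceil$, and take
$$u=\ell^{-1}\zeta\sin(2\pi\ell\,e\cdot x),\qquad\varphi=\ell^{-1}\zeta\sin(2\pi\ell\psi).$$
We have $\varphi\to u$ uniformly, $S\rightharpoonup I$ and $m-\bar m\rightharpoonup0$. The first expression in (7) then gives
$$\mathfrak b(u,\varphi)\ge2\pi^2\int\zeta^2-o(1).$$
On the other hand, $\|\mathcal M_pu\|^2\lesssim\int w\lesssim1$. Since $|p|\le\eta|q|+\mathcal F_\eta$, (17) and (19) give
$$\|\mathcal M_d\varphi\|\le\ell^{-1}\|\mathcal M_d\zeta\|+2\pi\Big(\int\zeta^2v|p|^2\Big)^{1/2}\lesssim\eta+o(1).$$
The upper inequality in (5) now yields $1\lesssim\eta$, with a constant depending only on $D,K,\kappa$. This is false for small $\eta$. ∎

## Appendix D. Proofs for Section 3.4

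Every state and every splitting cell constructed below has $j=\sigma^\top q$, so we omit $j$. Each construction has finitely many rounds and uses a bounded family of cells on which $S$ is uniformly positive definite. In Propositions 10 and 13, we take $\mathcal U$ to be a small neighborhood of the convex hull of the states that occur.

We use the following *shear laminate*. Let $\mathbf t,\mathbf n$ be orthonormal, with $\mathbf n\cdot S\mathbf n=m$. On layers of equal thickness with normal $\mathbf n$, put
$$\sigma_\pm=\sigma\pm2sm\,\mathbf t\mathbf n^\top,\qquad q_\pm=q\mp2s(\mathbf t\cdot q)\,\mathbf n . \tag{20}$$
Then
$$\sigma_\pm^\top q_\pm-\sigma^\top q=\pm2s(\mathbf t\cdot q)(m\mathbf n-\sigma^\top\mathbf n),$$
which is orthogonal to $\mathbf n$. So (20) defines a cell whose mean is the given state.

### D.1 Proof of Proposition 10

First let $D=2$, and identify vectors with complex numbers. Call a state *active* if
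$$S=mI,\qquad p\ne0,\qquad q=(\alpha+i\beta)p,\qquad m,\alpha>0,\quad|\beta|\le\alpha/3 .$$
The initial state $\sigma=I$, $q=p=e_1$ is active. We split an active state twice.

First apply (20) with $\mathbf t=p/|p|$, $\mathbf n=i\mathbf t$ and $s=5/6$, and set $p_\pm=(1\mp i)p$. The new matrix $S_\pm$ has eigenvalue $m/6$ along $p_\pm$ and eigenvalue $11m/6$ in the orthogonal direction.

Next use a laminate with normal $p_\pm$. Change $\sigma$ only by multiples of the projection onto $p_\pm^\perp$, and keep $q_\pm$ fixed.

- On a volume fraction $1/8$, make the tangential eigenvalue $81m/6$ and set $p=0$. Here $\mathcal F_\eta=0$, and we stop.
- On the remaining fraction $7/8$, make the tangential eigenvalue $m/6$ and set $p=\frac87p_\pm$.

The means and jump conditions are correct, and all eigenvalue ratios are at most $81$.

Put $\tau=\mp1$. In the second case, the new ratio $q/p=\alpha'+i\beta'$ is given by
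$$\alpha'=\tfrac7{16}\big(\tfrac83\alpha+\tau\beta\big),\qquad\beta'=\tfrac7{16}\big(\beta+\tfrac23\tau\alpha\big).$$
Since $|\beta|\le\alpha/3$, we have $|\beta'|\le\alpha'/3$ and $\alpha'\ge\frac{49}{48}\alpha$. So the new state is active. After finitely many rounds, every remaining active state satisfies $|p|\le\eta|q|$. Lemma 8 gives $\mathcal F_\eta^\#=0$ at the initial state.

For $D>2$, append the block $\frac12(\operatorname{tr}S)I_{D-2}$ to each matrix. This preserves the means, the differential constraints and the eigenvalue ratios. ∎

### D.2 Proof of Lemma 11

*Step 1: a model in two variables.* Let $\delta=2^{-12}$. Choose a smooth function $f$ with $f(s+1)=f(s)+1$ and $0\le f'\le1+\delta$, such that $f'=0$ near the integers. Let $O\subset\mathbb T\times\mathbb R$ be the interior of the set $\{(x_0,Z):f'(x_0+\delta Z)=0\}$.

Every line $\{x_0\}\times\mathbb R$ meets $O$. A partition of unity therefore gives $\pi_0\in C_c^\infty(O)$ with $\pi_0\ge0$ and $\int\pi_0\,dZ=1$ for each $x_0$. Let $\gamma_0$ be the standard Gaussian density, and put
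$$\pi=\tfrac34\pi_0+\tfrac14\gamma_0(Z),\qquad\beta=Z+\frac1\pi\Big(\partial_Z\pi+\int_{-\infty}^Z\partial_0^2\pi\,dZ'\Big).$$
The $x_0$-marginal of $\pi$ is constant, so $\beta$ is smooth and compactly supported. By construction, $\pi$ is an invariant density for
$$\mathcal G=\partial_0^2+\partial_Z^2+(\beta-Z)\partial_Z .$$
This operator is smooth and nondegenerate, and $Z^2$ is a Lyapunov function for it. Hence $\pi$ is the only probability solution of $\mathcal G^*\pi=0$ (Bogachev et al., 2015, Chapter 4).

*Step 2: producing the drift from diffusion coefficients.* For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, define
$$Z=\sqrt{\tfrac2n}\sum_i\cos\theta_i,\qquad R=\tfrac1n\sum_i\cos2\theta_i,\qquad a_i=1-\sqrt{\tfrac2n}\,\beta(x_0,Z)\cos\theta_i .$$
For large $n$, let $\mu_n$ be the invariant probability measure of $\mathcal G_n=\partial_0^2+\sum_ia_i\partial_{\theta_i}^2$. Uniformly in all variables,
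$$\mathcal G_nZ=-Z+\beta(1+R),\qquad\sum_ia_i(\partial_{\theta_i}Z)^2=1-R+O(n^{-1/2}),$$
$$\mathcal G_nR=-4R+O(n^{-1/2}),\qquad\sum_ia_i(\partial_{\theta_i}R)^2=O(n^{-1}).$$
Integrating $\mathcal G_n(Z^2)$ and $\mathcal G_n(R^2)$ against $\mu_n$ gives $\int Z^2d\mu_n=O(1)$ and $\int R^2d\mu_n=O(1/n)$.

The laws of $(x_0,Z)$ are therefore tight. For $\phi\in C_c^\infty(\mathbb T\times\mathbb R)$, we have $\mathcal G_n\phi=\mathcal G\phi+O(|R|+n^{-1/2})$. Every limit law thus equals $\pi$. Since $O$ is open and $\pi(O)\ge3/4$, we get $\mu_n\{(x_0,Z)\in O\}\ge2/3$ for all large $n$.

*Step 3: normalization.* By symmetry, $c=\int a_i\,d\mu_n$ does not depend on $i$, and $c=1+O(n^{-1/2})$. Use $\theta/\sqrt c$ as the new variables. This replaces $a_i$ by $a_i/c$.

Let $\mu$ be the density of $\mu_n$, normalized to have mean one. Then $S=\mu\operatorname{diag}(1,a_1/c,\dots,a_n/c)$ has mean $I$ and satisfies $\operatorname{div}\operatorname{div}S=0$. Define $\sigma$ by (6), and set $p=\nabla[f(x_0+\delta Z)]$. Its mean is $e_0$, and it vanishes wherever $(x_0,Z)\in O$. Since $|\nabla Z|^2\le2c\le4$,
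$$|p|\le(1+\delta)\sqrt{1+4\delta^2}\le1+2^{-11}.\qquad∎$$

### D.3 Proof of Lemma 12

Write $\mathbb R^{1+nT}=\mathbb Re_0\oplus V_1\oplus\dots\oplus V_T$, with $\dim V_k=n$, and take $q=0$. Starting from $(\sigma,p)=(I,e_0)$, we split $T$ times, and stop whenever $p=0$. After $k$ steps, the state will have the form
$$S=mA,\qquad A=1\oplus A_1\oplus\dots\oplus A_k\oplus I,\qquad p\in\mathbb Re_0\oplus V_1\oplus\dots\oplus V_k,$$
where $|A_i-I|\le C_0/\sqrt n$.

*One step.* Let $\hat p=p/|p|$ and $\alpha=\hat p\cdot A\hat p$. Evaluate the cell of Lemma 11, whose components we mark by a superscript $c$, at the point $(\alpha^{-1/2}x\cdot\hat p,\ x_{V_{k+1}})$. Define
$$S'=m\mu^c\,\big(1\oplus A_1\oplus\dots\oplus A_k\oplus\operatorname{diag}(a_i^c)\oplus I\big),\qquad\tilde p=|p|\big(p_0^c\,\hat p+\sqrt\alpha\,p^c_{V}\big).$$
Here $p^c_V\in V_{k+1}$ consists of the last $n$ components of $p^c$.

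We have $\operatorname{div}\operatorname{div}S'=0$ and $\langle S'\rangle=S$. Formula (6), plus a constant antisymmetric matrix, gives a field $\sigma'$ with the required mean. The field $\tilde p$ is a gradient with mean $p$. For large $n$, it satisfies $|\tilde p|\le(1+2^{-10})|p|$.

Let $b=1+2^{-T}-|p|$ be the unused slope, which is initially $2^{-T}$. Put
$$\lambda=\min\{|p|,\,2^9b\},\qquad p'=p+\frac{\lambda}{|p|}(\tilde p-p).$$
Everywhere, $|p'|\le|p|+2^{-10}\lambda$, so the new unused slope satisfies $b'\ge b/2>0$. Call the step *successful* at the points where $p^c=0$. There $|p'|=|p|-\lambda$, so either $p'=0$ or $b'\ge2^9b$.

*Counting successes.* Suppose that a branch has at least $T/3$ successes and ends with $p\ne0$. Its final unused slope is then at least $2^{-T}2^{3T}2^{-T}\ge2$, which is impossible. So every such branch ends with $p=0$.

Weight the branches by $m=S_{00}$. This defines a probability law under which each step succeeds with conditional probability at least $2/3$. Count the steps after stopping as successes. The expected number of failures is at most $T/3$. By Markov's inequality, at least $T/3$ steps succeed with probability at least $1/2$.

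*Conclusion.* Let $\mathcal U$ be the intersection of a large ball with the open convex set
$$\big\{|S-S_{00}I|<2C_0S_{00}/\sqrt n,\quad|p|<1+2^{1-T}\big\}.$$
Take $\mathcal F=-S_{00}(1-|p|/\eta)_+$. Lemma 8 gives $\mathcal F^\#\le-1/2$ at the initial state. Any admissible smooth cell with cost below $-1/3$ has the required properties. ∎

### D.4 Proof of Proposition 13

**Part (1).** Set
$$T=\lceil\log_2D\rceil,\qquad n=\Big\lfloor\frac{D-3}{2T}\Big\rfloor,\qquad\varepsilon=\frac{6C_0}{\sqrt n}.$$
For large $D$, we have $n\ge n_0$, $\varepsilon\le1/30$ and $2^{1-T}\le\varepsilon^2$. Also, $\varepsilon=O(\sqrt{\log D/D})$.

Write $\mathbb R^D=\mathbb R^2\oplus\mathbb R^{D-2}$. Call a state *active* if $q\in\mathbb R^2$, $p\in\mathbb R^{D-2}\setminus\{0\}$, and the following hold for some $m>0$:

- $S=mI_2\oplus S''$ and $|S-mI|\le\varepsilon m$;
- there is a subspace $W\subset\mathbb R^{D-2}$ of dimension $1+nT$, containing $p$, on which $\xi\cdot S\xi=m|\xi|^2$.

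The initial state $\sigma=I$, $q=e_1$, $p=e_3$ is active. Each round consists of two splittings.

*Shear.* Apply (20) in $\mathbb R^2$ with $\mathbf t=q/|q|$ and $s=\varepsilon$, keeping $p$ fixed. In both layers, $|q|$ is multiplied by $\sqrt{1+4\varepsilon^2}$. Denote either new symmetric part by $\bar S$. It is block diagonal, it satisfies $|\bar S-mI|\le\varepsilon m$, and its second block is still $S''$.

*Recovery.* Place the cell $(\sigma^c,p^c)$ of Lemma 12 on $W$, with $e_0$ along $p$. Extend it to be constant along $W^\perp$. Let $\mu=S^c_{00}$ and $E=\{|p^c|<\eta\}$. Define
$$\mu_1=\mu\ \text{ on }E,\qquad\mu_1=\frac{p^c\cdot S^cp^c}{|p^c|^2}\ \text{ outside }E .$$
Then $|\mu_1-\mu|\le\varepsilon\mu/3$. Put
$$R=\bar S-m\big(I_W\oplus\langle\mu_1\rangle I_{W^\perp}\big),\qquad S'=m\big(S^c\oplus\mu_1I_{W^\perp}\big)+\frac{\mu\mathbf 1_E}{\langle\mu\mathbf 1_E\rangle}R . \tag{21}$$
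Set $p'=|p|\,p^c$ and keep $q$ fixed. By construction, $\langle S'\rangle=\bar S$, $\langle p'\rangle=p$ and $|R|\le2\varepsilon m$.

We check that these fields come from a cell. Let $\Pi$ be the orthogonal projection onto $W$. Extend $\sigma^c$ and $S^c$ by zero blocks, and let $N=S'-mS^c$. Since $\Pi R\Pi=0$, we have $\Pi N\Pi=0$. Hence
$$\sigma'=m\sigma^c+(I-\Pi)N(I+\Pi)+\Omega_0$$
has symmetric part $S'$ for every constant antisymmetric $\Omega_0$. Choose $\Omega_0$ so that $\sigma'$ has the required mean.

The columns of the middle term lie in $W^\perp$ and depend only on the variables in $W$, so they are divergence-free. Up to a constant vector, $\sigma'^\top q=Nq\in\mathbb R^2\subset W^\perp$. This field is divergence-free for the same reason.

*The new states.* On $E$, (21) gives $|S'-m\mu I|\le7\varepsilon m\mu$, and $|p'|\le\eta|p|$. We stop there.

Outside $E$, put $m'=m\mu_1$. Then $|S'-m'I|\le\varepsilon m'$, and $S'$ equals $m'I$ on $W^\perp$. Since $D-2\ge2nT+1$, we can choose an $nT$-dimensional subspace $V\subset W^\perp\cap\mathbb R^{D-2}$. The quadratic form of $S'$ equals $m'|\xi|^2$ on $W'=\mathbb Rp'\oplus V$. So the new state is active.

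Along an active branch, each round multiplies $|p|/|q|$ by at most
$$\frac{1+\varepsilon^2}{\sqrt{1+4\varepsilon^2}}<1 .$$
In particular, $|p|\le|q|$ on all active states, so every stopped state has $\mathcal F_\eta=0$. After finitely many rounds, the remaining active states also have $\mathcal F_\eta=0$. All eigenvalue ratios are at most $(1+7\varepsilon)/(1-7\varepsilon)<1+20\varepsilon$. By Lemma 8, $(D,1+20\varepsilon)$ is degenerate.

**Part (2).** Take $T=1$, $n=\lfloor(D-3)/2\rfloor$, $\varepsilon=6C_0/\sqrt n$ and $q=0$. Omit the shear. In the recovery step, use the cell of Lemma 11 with $E=\{p^c=0\}$. The same verification applies, and now $\varepsilon=O(D^{-1/2})$.

An active state has $p\cdot Sp=m|p|^2$. After one round,
$$\langle p'\cdot S'p'\rangle\le\tfrac13(1+\varepsilon)(1+2^{-11})^2\,m|p|^2\le\tfrac12\,p\cdot Sp .$$
Apply Lemma 8 with $\mathcal F=p\cdot Sp$. After $k$ rounds, it gives $\mathcal F^\#\le2^{-k}$ at the initial state. Choose $k$ with $2^{-k}<\eta^2$. ∎

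## References

K. Astala, D. Faraco and L. Székelyhidi. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 7, 2008.

M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization II: Equations in non-divergence form. *Comm. Pure Appl. Math.*, 42, 1989.

V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40, 2011.

Z. Chen and H. Liu. Inf-Sup neural networks for high dimensional PDEs. arXiv:2607.11718, 2026.

R. R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, 51, 1974.

L. Escauriaza. Bounds for the fundamental solution of elliptic and parabolic equations in nondivergence form. *Comm. Partial Differential Equations*, 25, 2000.

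L. Escauriaza, P. Hidalgo-Palencia and S. Hofmann. On the Kato problem for elliptic operators in non-divergence form. *Vietnam J. Math.*, 52, 2024. arXiv:2304.14694.

E. B. Fabes and D. W. Stroock. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. *Duke Math. J.*, 51, 1984.

I. Fonseca and S. Müller. $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures. *SIAM J. Math. Anal.*, 30, 1999.

M. Jacobs, F. Léger, W. Li and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. *SIAM J. Numer. Anal.*, 57, 2019.

N. Q. Le, Q. Sun and H. V. Tran. Unbounded variation solutions for uniformly elliptic equations in nondivergence form in dimension three. arXiv:2608.13380, 2026.

S. Liu, S. Osher and W. Li. A natural primal-dual hybrid gradient method for adversarial neural network training on solving partial differential equations. *J. Mach. Learn. Res.*, 27, 2026. arXiv:2411.06278.

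S. Petermichl and A. Volberg. Heating of the Ahlfors–Beurling operator: weakly quasiregular maps on the plane are quasiregular. *Duke Math. J.*, 112, 2002.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

I. Smears and E. Süli. Discontinuous Galerkin finite element approximation of nondivergence form elliptic equations with Cordès coefficients. *SIAM J. Numer. Anal.*, 51, 2013.

Y. Zang, G. Bao, X. Ye and H. Zhou. Weak adversarial networks for high-dimensional partial differential equations. *J. Comput. Phys.*, 411, 2020.
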